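# ON RECOVERING LIGHT-TAILED INPUTS OF A SWITCHING STOCHASTIC APPROXIMATION FROM ITS LOCAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic approximation of Ma and Makowski alternates between two input distributions according to the side of a line on which its iterate lies. We ask what the sequence of sides reveals. Suppose that the inputs transverse to the line drift towards it, and that their tails are lighter than Poisson, in the sense that $(1+|u|)^{c|u|}$ is integrable for every $c$. We show that a single realization of this binary sequence then determines both transverse distributions a.s., up to a common scale factor. The conclusion fails if integrability is assumed only for one value of $c$, however large. If one of the distributions has an atom off the origin, the inputs remain distinguishable under all non-anticipating switching rules that approach the line at rate $k^{-1+o(1)}$. The proof combines a decoupling of all orders with the factorization of entire functions.

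## 1. INTRODUCTION

Ma and Makowski [9] studied a two-dimensional Robbins–Monro scheme which comes from steering policies for Markov decision processes. Its iterates converge to a point on a switching line while chattering across that line. They describe the chattering by a *local time* $R(k)$, the fraction of the first $k$ iterates lying on one side. The limit of $R(k)$, like the limiting ODE, depends on the input distributions only through their means.

Here we ask how much more the path of the local time retains. This path is what an observer sees if told which input is in force at each step, but never the value of an input or of an iterate. Multiplying both transverse inputs by the same positive constant is invisible to such an observer. We prove that nothing else is invisible, provided the tails are lighter than Poisson. With Poisson tails, in contrast, a continuum of essentially different schemes can have local times with exactly the same law.

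The transverse partial sums form an oscillating, or switching, random walk in the sense of Kemperman [6]. Work on these walks concerns direct problems such as recurrence and invariant measures; see Vysotsky [11]. The closest inverse results we know of deal with a single step distribution. Kwaśnicki [7] proved the conjecture of Chaumont and Doney that a walk which can take positive values is determined by the laws of its positive parts. Larsen [8] showed that most finitely supported unbiased walks on the integers are determined, up to equivalence, by their return probabilities. Bártfai [1] solved Rényi's geyser problem by recovering a distribution with exponential moments from one path of partial sums observed with error $o(\log k)$. In our problem two distributions are unknown, no height is observed, and the initial condition is arbitrary.

The proof has two parts. The first extends an idea of [9], where a linear combination of the inputs is chosen to have the same mean in both regimes. Doing this for cumulants of all orders shows that the local time determines the curve traced by the two moment generating functions, although not its parametrization. The second part recovers the parametrization by function theory. The curve alone is not always enough, and the missing information comes from the overshoots at switching times.

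Section 2 describes the scheme, and Sections 3 and 4 contain the two parts of the argument. The main results are derived in Section 5. Section 6 gives counterexamples.

As for notation, a tilde marks objects attached to a second scheme, and $C$ denotes a constant which may change between occurrences. For an entire function $f$ we write $M(r,f)=\max_{|s|\le r}|f(s)|$. The Stability Theorem [3] is used in the following form: if $a>0$ and the martingale differences $d_k$ satisfy $\sum k^{-2a}\mathbf E d_k^2<\infty$, then $\sum_{k\le K}d_k=o(K^a)$ a.s.

## 2. THE SCHEME AND ITS LOCAL TIME

Let $(\zeta(k),\tau(k))\in\mathbb R^2$ and $\chi(k)\in\{0,1\}$, $k=1,2,\ldots$, be adapted to a filtration $\{\mathcal H_k\}$. The iterates start from $(Z(1),T(1))=(\zeta(1),\tau(1))$, whose law is arbitrary, and obey

$$\begin{bmatrix}Z(k+1)\\T(k+1)\end{bmatrix}=\begin{bmatrix}Z(k)\\T(k)\end{bmatrix}+\frac1{k+1}\begin{bmatrix}\zeta(k+1)-Z(k)\\ \tau(k+1)-T(k)\end{bmatrix}.\tag{2.1}$$

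Given a scalar $V$, put $\nu(k)=\zeta(k)-V\tau(k)$, $U(k)=Z(k)-VT(k)$, and

$$S(k)=kU(k)=\sum_{i\le k}\nu(i),\qquad R(k)=\frac1k\sum_{i\le k}\chi(i).$$

Observing $\{R(k)\}$ is equivalent to observing $\{\chi(k)\}$. In Sections 2–5 every scheme satisfies three conditions.

**(H1)** There are distributions $F_1,F_0$ on $\mathbb R^2$ such that the conditional law of $(\zeta(k+1),\tau(k+1))$ given $\mathcal H_k$ is $F_{\chi(k)}$.

**(H2\*)** The images $G_1,G_0$ of $F_1,F_0$ under $(z,t)\to z-Vt$ satisfy

$$\int(1+|u|)^{c|u|}\,dG_i(u)<\infty\quad\text{for every }c>0.\tag{2.2}$$

**(H3)** The means $m_i$ of $G_i$ satisfy $m_0<0<m_1$.

Condition (H2\*) replaces the square-integrability assumed in [9]. It holds, for instance, for bounded and for Gaussian inputs. We set

$$\phi_i(s)=\int e^{su}\,dG_i(u),\qquad \Phi=(\phi_1,\phi_0),\qquad r^*=\frac{-m_0}{m_1-m_0}.$$

Since $ru-cu\log(1+u)\le re^{r/c}$ for $r,u\ge0$, the functions $\phi_i$ are entire and

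$$\log M(r,\phi_i)\le e^{o(r)}.\tag{2.3}$$

We speak of a *sign scheme* if $\chi(k)=1$ whenever $U(k)<0$ and $\chi(k)=0$ whenever $U(k)>0$. The scheme of [9], with $\chi(k)=\mathbf 1[U(k)\le0]$, is of this kind.

A sequence is *tame* if it is $O(k^\varepsilon)$ for every $\varepsilon>0$. A random sequence is *tame in mean* if its $L^q$ norms are tame for every finite $q$; it is then a.s. tame by the Borel–Cantelli lemma. A scheme is *fast* if $\{S(k)\}$ is a.s. tame, that is, if $|U(k)|\le k^{-1+o(1)}$ a.s. The rule of a fast scheme may involve memory and randomization.

**Lemma 2.1.** *(i) A sign scheme is fast, and $\sup_K K^{-1}\sum_{k\le K}|S(k)|<\infty$ a.s.*

*(ii) For a fast scheme, the law of $\{(\chi(k),\tau(k))\}$ can be approximated in total variation using schemes with the same $V,F_1,F_0$ for which $\{S(k)\}$ is tame in mean. These can be taken to be sign schemes if the original is one.*

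**Proof.** For all small $\delta>0$ we have $\theta=\max(\phi_1(-\delta),\phi_0(\delta))<1$. When $x\ge0$, $e^{\delta|x+u|}\le e^{\delta x}e^{\delta u}+e^{-\delta u}$, and there is a symmetric bound for $x\le 0$. Hence, whenever the sign rule is obeyed at time $k$,

$$\mathbf E[e^{\delta|S(k+1)|}\mid\mathcal H_k]\le\theta e^{\delta|S(k)|}+C.\tag{2.4}$$

For (i), conditioning allows us to assume that $S(1)$ is bounded. Then $\sup_k\mathbf Ee^{\delta|S(k)|}<\infty$, so $S(k)=O(\log k)$ a.s. Now sum (2.4) with $\delta/2$ in place of $\delta$. The Stability Theorem shows that the Cesàro means of $e^{\delta|S(k)|/2}$ are a.s. bounded.

For (ii), fix $\eta>0$ and choose $C_n$ with $\mathbf P[\sup_k k^{-1/n}|S(k)|>C_n]<\eta2^{-n}$. The sequence $L_k=\inf_nC_nk^{1/n}$ is tame and nondecreasing, and it bounds $\{|S(k)|\}$ with probability at least $1-\eta$. Condition on $|S(1)|\le L_1$, and from the first time that $|S(k)|>L_k$ use the sign rule with fresh inputs. This changes the law by at most $2\eta$. The new scheme satisfies (2.4) at all times with $Ce^{\delta L_k}$ in place of $C$. Thus $\mathbf Ee^{\delta(|S(k)|-L_k)}$ is bounded, and (ii) follows. ∎

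## 3. A MARTINGALE ARGUMENT

In this section we consider two schemes whose sums $S(k)$ and $\tilde S(k)$ are tame in mean. The observation $O(k)$ is either $\chi(k)$ or $(\chi(k),\tau(k))$. Let $P,\tilde P$ be the laws of the two observation sequences. We assume that they are not mutually singular, so that the measure $Q=P\wedge\tilde P$ is nonzero.

Let $Y_k$ be a $\{0,1\}$-valued function of $(O(k),O(k+1))$, the same function for both schemes. Suppose that $\sigma$ and $\Lambda$ are real analytic near $0$, vanish there, and satisfy

$$\mathbf E[e^{\lambda Y_k+\sigma(\lambda)\nu(k+1)}\mid\mathcal H_k]=e^{\Lambda(\lambda)}.\tag{3.1}$$

Suppose that $\tilde\sigma,\tilde\Lambda$ do the same for the second scheme. Define formal power series in $\lambda$ by

$$\pi_k=\mathbf E[e^{\sigma(\lambda)S(k)}\mid O(1),\ldots,O(k)],\qquad\rho_k=\tilde\pi_k/\pi_k.$$

They have constant term $1$, and we regard their coefficients as functions on the space of observation paths. The coefficient of $\lambda^j$ is marked by a superscript $(j)$.

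Call a sequence $x_k$ *small* if $\sum_{k\le K}|x_k|=O(K^{1-\delta})$ for some $\delta>0$. The product of a small and a tame sequence is small. For series, both terms are understood coefficientwise.

**Lemma 3.1.** *We have $\Lambda=\tilde\Lambda$. Moreover, $Q$-a.e., $\rho_k$ and $1/\rho_k$ are tame and $\Delta\rho_k=\rho_{k+1}-\rho_k$ is small.*

**Proof.** The coefficients of $1/\pi_k$ are polynomials in those of $\pi_k$. Hence $\pi_k$, $1/\pi_k$ and

$$w_k=e^{\lambda Y_k-\Lambda}\pi_{k+1}/\pi_k$$

are tame in mean under $P$. By (3.1), $w_k-1$ is a $P$-martingale difference for the observation filtration. The corresponding statements hold under $\tilde P$. Since $Q\le P$ and $Q\le\tilde P$, all these series are $Q$-a.e. tame, and so are $\rho_k$ and $1/\rho_k$.

With $\kappa=e^{\tilde\Lambda-\Lambda}$ we have $\rho_{k+1}w_k=\kappa\rho_k\tilde w_k$, or equivalently

$$w_k\Delta\rho_k=(\kappa-1)\rho_k+e_k,\qquad e_k=\kappa\rho_k(\tilde w_k-1)-\rho_k(w_k-1).\tag{3.2}$$

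Let $a_k$ be a function of $O(1),\ldots,O(k)$, with $\{a_k\}$ $Q$-a.e. tame. Replacing $a_k$ by $a_k\mathbf 1[|a_k|\le k^{1/8}]$ changes only finitely many terms. The Stability Theorem under $P$ therefore gives $\sum_{k\le K}a_kw_k^{(i)}=o(K^{3/4})$ $Q$-a.e. for $i\ge1$. The same argument under $\tilde P$ applies to $\tilde w_k$. Absorbing the coefficients of $\rho_k$ into $a_k$, we obtain

$$\sum_{k\le K}a_ke_k^{(j)}=o(K^{3/4})\qquad Q\text{-a.e.}\tag{3.3}$$

We prove by induction on $j\ge1$ that $\kappa^{(j)}=0$ and that $\Delta\rho_k^{(j)}$ is small. If this holds below $j$, then (3.2) gives

$$\Delta\rho_k^{(j)}=\kappa^{(j)}+e_k^{(j)}+x_k,$$

where $x_k=-\sum_{1\le i<j}w_k^{(j-i)}\Delta\rho_k^{(i)}$ is small. Summing over $k\le K$ yields $K\kappa^{(j)}=o(K)$, so $\kappa^{(j)}=0$. Then

$$\sum_{k\le K}(\Delta\rho_k^{(j)})^2=(\rho_{K+1}^{(j)})^2-(\rho_1^{(j)})^2-2\sum_{k\le K}\rho_k^{(j)}(e_k^{(j)}+x_k).$$

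By (3.3) the right side is $O(K^{1-\delta})$ for some $\delta>0$. The Cauchy–Schwarz inequality completes the induction. ∎

For the rest of this section take $O(k)=Y_k=\chi(k)$. Condition (3.1) then reads

$$\Phi(\sigma(\lambda))=(e^{\Lambda(\lambda)-\lambda},e^{\Lambda(\lambda)}).$$

The implicit function theorem provides a solution, with $\sigma'(0)=-1/(m_1-m_0)$ and $\Lambda'(0)=r^*$. Lemma 3.1 shows that $h=\tilde\sigma\circ\sigma^{-1}$ satisfies

$$\Phi=\tilde\Phi\circ h\quad\text{near }0.\tag{3.4}$$

The sign rule supplies one more identity of this type.

**Lemma 3.2.** *Suppose both schemes are sign schemes. Then there are probability distributions $\mu_+,\tilde\mu_+$ on $[0,\infty)$ and $\mu_-,\tilde\mu_-$ on $(-\infty,0]$, all satisfying (2.2), whose moment generating functions obey*

$$\Gamma:=\phi_+/\phi_-=(\tilde\phi_+/\tilde\phi_-)\circ h\quad\text{near }0,\qquad\Gamma'(0)>0.\tag{3.5}$$

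**Proof.** Let $\mu_k$ be the conditional law of $S(k)$ given $\chi(1),\ldots,\chi(k)$, and let $\hat S_k$ be its mean. A *run* is a pair $2\le k<l$ with $\chi(k-1)=\chi(l)=1$ and $\chi(k)=\cdots=\chi(l-1)=0$. At a run,

$$0\le S(k)\le|\nu(k)|,\qquad -|\nu(l)|\le S(l)\le0.$$

We shall select runs at which the conditional laws are tight and do not collapse to zero, and at which $\rho_l/\rho_k$ is close to $1$.

The Stability Theorem and $S(K)=o(K)$ give $R(K)\to r^*$. Apply that theorem also to the martingale differences $(1-\chi(i))(\hat S_{i+1}-\hat S_i-m_0)$, and telescope. Writing $d=\hat S_k-\hat S_l\ge0$ for each run, we get

$$\sum_{\text{runs with }l\le K}d=(3\eta+o(1))K,\qquad3\eta=|m_0|(1-r^*)>0.\tag{3.6}$$

Put $W(u)=u^2+\sum_nc_n(1+|u|)^{n|u|}$, with $c_n>0$ so small that $W$ is continuous and integrable for all four input distributions. Let $H_k$ be the sum of the conditional expectations of $W(\nu(k))$ and $W(\tilde\nu(k))$ given the first $k$ observations, viewed as a function of the path. The integrals $\int H_k\,dQ$, $k\ge2$, are bounded. By Fatou's lemma, for $Q$-a.e. path there is a $C$ such that $\sum_{k=2}^KH_k\le CK$ for infinitely many $K$. Fix such a path on which (3.6) and the conclusions of Lemma 3.1 hold, and consider only these $K$.

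For each run put $H=H_k+H_l$, so that $d^2\le2H$. Runs with $d<\eta$ contribute at most $\eta K$ to (3.6). Runs with $H>B$ contribute at most $\sqrt{2/B}\,CK$, which is below $\eta K$ for a large fixed $B$. Hence at least $(\eta+o(1))K/\sqrt{2B}$ runs have both $d\ge\eta$ and $H\le B$.

On the other hand, $\rho_l/\rho_k-1=\rho_k^{-1}\sum_{k\le i<l}\Delta\rho_i$. Since runs are disjoint, Lemma 3.1 gives

$$\sum_{\text{runs with }l\le K}|(\rho_l/\rho_k)^{(j)}|=o(K),\qquad j\ge1.$$

There is thus a sequence of runs with $d\ge\eta$ and $H\le B$ along which $\rho_l/\rho_k\to1$ coefficientwise.

The integrals of $W$ under $\mu_k,\mu_l,\tilde\mu_k,\tilde\mu_l$ are at most $B$. Along a subsequence these laws therefore converge, with all their moments, to laws $\mu_+,\mu_-,\tilde\mu_+,\tilde\mu_-$ satisfying (2.2). In the limit, $(\phi_+/\phi_-)\circ\sigma$ and $(\tilde\phi_+/\tilde\phi_-)\circ\tilde\sigma$ have the same Taylor series, and $\Gamma'(0)\ge\eta$. ∎

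## 4. A FACTORIZATION ARGUMENT

We first turn the local identity (3.4) into a global one. The construction is classical; for common factors of entire functions under composition, compare Eremenko and Rubel [2]. A function is called *real* if it commutes with complex conjugation.

**Lemma 4.1.** *Under (3.4) there are real entire functions $\psi,\tilde\psi$ and $g=(g_1,g_0)$ such that*

$$\Phi=g\circ\psi,\quad\tilde\Phi=g\circ\tilde\psi,\quad\psi(0)=\tilde\psi(0)=0,\quad\psi'(0),\tilde\psi'(0)>0.\tag{4.1}$$

*They can be chosen to have either one of the following properties.*

*(a) If $g$ is not periodic, and $\alpha,\beta$ are nonconstant entire functions with $g\circ\alpha=g\circ\beta$, then $\alpha=\beta$.*

*(b) If (3.5) holds, then $\Gamma=\gamma\circ\psi$ with $\gamma$ meromorphic in $\mathbb C$.*

**Proof.** For (a) consider $\Phi,\tilde\Phi$ as maps into $X=\mathbb C^2$. For (b) append the two ratios in (3.5), and let $X=\mathbb C^2\times\hat{\mathbb C}$.

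The irreducible germs of analytic curves at points of $X$ form a Hausdorff one-dimensional complex manifold, with Puiseux parametrizations as charts. The germ of a nonconstant holomorphic map from a disc to $X$ lies in exactly one irreducible curve germ. Thus a nonconstant holomorphic map $\mathbb C\to X$ has exactly one holomorphic lift to this manifold.

By hypothesis the lifts of our two maps agree at $0$, so they take values in one component $\Sigma$. This surface is not hyperbolic, since it receives a nonconstant map from $\mathbb C$. It is not compact, since the first coordinate is a nonconstant holomorphic function on it. By uniformization, $\Sigma$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$.

Lift once more to the universal cover $\mathbb C$ to obtain $\psi,\tilde\psi$, normalized by $\psi(0)=\tilde\psi(0)=0$ and $\psi'(0)=1$. The projection to $X$ gives $g$ and $\gamma$. Conjugation in $X$ induces an antiholomorphic involution of $\Sigma$ fixing the base point. Its lift fixing $0$ has the form $w\to a\bar w$, and uniqueness of lifts gives $\psi(\bar s)=a\overline{\psi(s)}$. Hence $a=1$ and all the functions are real. The sign of $\tilde\psi'(0)$ follows from (H3). If $g$ is not periodic, the covering is trivial, and (a) is the uniqueness of lifts. ∎

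For any factorization (4.1), $\psi$ is an increasing bijection of $\mathbb R$. Indeed, $\phi_1'>0$ on $[0,\infty)$ and $\phi_0'<0$ on $(-\infty,0]$, so $\psi'$ has no real zero, while $\phi_1(+\infty)=\phi_0(-\infty)=\infty$.

We need three classical facts.

- Pólya's inequality [10]: there is an absolute constant $c_0>0$ such that, for entire $f,\psi$ with $\psi(0)=0$,
$$M(r,f\circ\psi)\ge M(c_0M(r/2,\psi),f).\tag{4.2}$$
- The theorem of Wiman and Heins [5]: a nonconstant entire function $f$ with bounded minimum modulus satisfies $\liminf_r r^{-1/2}\log M(r,f)>0$.
- The Phragmén–Lindelöf principle: a function holomorphic in a half-plane and continuous up to its boundary, with $\log^+|f(s)|=o(|s|)$, is bounded by its supremum on the boundary.

**Lemma 4.2.** *In (4.1), either $\psi$ and $\tilde\psi$ are both linear, or both are bounded on every vertical strip and $g$ is not periodic.*

**Proof.** The functions $\phi_1,\tilde\phi_1$ are bounded on vertical strips, and a periodic entire function is bounded on a line. So the second alternative holds unless $g_1$ is bounded on some unbounded connected set. Assume that it is. Then $g_1$ has bounded minimum modulus, and (4.2) and (2.3) give

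$$\omega(r):=\log^+M(r,\psi)=o(r).$$

We show that $\psi$ is linear; the same proof applies to $\tilde\psi$.

By convexity and (H3), the function $\Theta=\max(\phi_1,\phi_0)$ decreases strictly on $(-\infty,0]$ and increases strictly on $[0,\infty)$. Fix $x>0$ and suppose that $\Theta(x)\ge\Theta(-x)$. If $|\mathrm{Re}\,s|<x$ and $\psi(s)=\psi(y)$ with $y\ge x$, then $\Phi(s)=\Phi(y)$. This gives $\Theta(y)\le\Theta(\mathrm{Re}\,s)<\Theta(x)$, which is impossible. The case $\Theta(x)<\Theta(-x)$ is symmetric. Therefore

$$\psi\text{ omits }[\psi(x),\infty)\text{ or }(-\infty,\psi(-x)]\text{ in the strip }|\mathrm{Re}\,s|<x.\tag{4.3}$$

Let $a$ be the endpoint of the omitted ray. In the strip, $\sqrt{1-\psi/a}$ has positive real part and equals $1$ at $0$. By Schwarz's lemma its modulus at $it$ is at most $e^{\pi|t|/2x}$. Hence

$$\log^+|\psi(it)|\le1+\omega(x)+\pi|t|/x,\qquad x>0.\tag{4.4}$$

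Take $x=\sqrt{|t|}$, and apply the Phragmén–Lindelöf principle to $\psi(\pm s)e^{-B\sqrt s}$ in the right half-plane, with $B$ large. We obtain a bound $\omega(r)\le A+B\sqrt r$ for all $r$.

Given any bound of this form, (4.4) with $x=|t|/8$ yields

$$\log^+|\psi(it)|\le A+1+8\pi+\tfrac B2\,\mathrm{Re}\sqrt{it}.$$

By the same principle, $(A,B)$ can then be replaced by $(A+1+8\pi,B/2)$. Repeating this $\lceil\log_2r\rceil$ times shows that $\omega(r)=O(\log r)$, so $\psi$ is a polynomial.

Its degree $n$ is odd. If $n\ge3$, the equations $\psi(s)=\psi(\pm x)$ have solutions $s\sim\pm e^{2\pi i/n}x$ as $x\to\infty$, contrary to (4.3). ∎

The next two lemmas give two ways of excluding the second alternative.

**Lemma 4.3.** *If the function $\Gamma$ of Lemma 3.2 equals $\gamma\circ\psi$ with $\gamma$ meromorphic, then $\psi$ is unbounded on $|\mathrm{Re}\,s|\le1$.*

**Proof.** Suppose that $|\psi|\le b/2$ on this strip. We first show that $\gamma$ has finitely many poles.

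If not, choose $x_0>0$ with $\psi(x_0)=4b$, an integer $q\ge2$ with $2^q\phi_-(x_0)>1$, and distinct poles $w_1,\ldots,w_q$ of modulus greater than $4b$. A zero of $\psi-w_j$ is a zero of $\phi_-$ of at least the same order. Hence

$$f=\phi_-\prod_{j=1}^q\frac{w_j\psi}{b(w_j-\psi)}$$

is entire. Since $|\phi_-|\le1$ in the right half-plane, we have $|f|\le1$ for $0\le\mathrm{Re}\,s\le1$. Also $|f(x_0)|\ge2^q\phi_-(x_0)>1$. Finally, $f$ is bounded on $[0,\infty)$ because $\psi(+\infty)=\infty$.

Transfer the right half-plane to the unit disc by $z=(s-1)/(s+1)$. There $\psi$ has bounded counting functions for the three values $w_1,w_2,\infty$, because the zeros of $\phi_-$ satisfy the Blaschke condition. Nevanlinna's second main theorem for the disc [4, Chapter 2] shows that the characteristic of $\psi$ is $O(\log\frac1{1-r})$. (The exceptional set in that theorem is removed by monotonicity.) The characteristic of $f$ obeys the same bound. As $1-|z|^2=4\,\mathrm{Re}\,s/|s+1|^2$, the Poisson–Jensen formula gives

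$$\log^+|f(s)|\le C\,\frac{|s|^2\log|s|}{\mathrm{Re}\,s},\qquad\mathrm{Re}\,s\ge1,\ |s|\ge2.$$

Thus $|\sin2\theta|\log^+|f(re^{i\theta})|=O(r\log r)$, uniformly for $|\theta|\le\pi/2$.

In a quarter disc of radius $r$, the harmonic measure seen from a fixed point has density $O(r^{-2}|\sin2\theta|)$ on the circular arc. Letting $r\to\infty$, we find that $f$ is bounded in both right quadrants. Then $|f|\le1$ in the right half-plane, which contradicts $|f(x_0)|>1$.

So $\gamma$ has finitely many poles. The same argument with $\phi_+$ in the left half-plane shows that it has finitely many zeros. Write $\gamma=pe^\xi$ with $p$ rational and $\xi$ entire.

The functions $\phi_\pm$ satisfy (2.3). So does $\psi$, by (4.2) and $M(r,g_1)\ge g_1'(0)r$. Therefore $e^{\xi\circ\psi}=\Gamma/(p\circ\psi)$ has characteristic at most $e^{o(r)}$ in the plane. The Borel–Carathéodory inequality gives $M(r,\xi\circ\psi)\le e^{o(r)}$. Since $\xi\circ\psi$ is bounded on the imaginary axis, it is bounded in both half-planes, hence constant.

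Thus $\gamma$ is rational, and $\Gamma(x)\to\gamma(\infty)$ both as $x\to+\infty$ and as $x\to-\infty$. This is impossible, because $\Gamma$ is positive, nondecreasing and nonconstant on $\mathbb R$. ∎

**Lemma 4.4.** *Suppose that $G_1$ or $G_0$ has an atom off the origin, and that the factorization has property (a). Then the second alternative of Lemma 4.2 does not occur.*

**Proof.** Let $D=\{|g_1|\le1,\ |g_0|\le1\}$, a set containing $\psi(i\mathbb R)$. We begin with an observation.

(∗) No path in $D$ joins $0$ to another real point while lying otherwise in the open upper half-plane.

Indeed, such a path and its mirror image would wind around the real points between its ends. By the maximum principle these points would belong to $D$. But $g(0)=(1,1)$ and $g_0'(0)<0<g_1'(0)$, so $0$ is isolated in $D\cap\mathbb R$.

It follows that $\mathrm{Im}\,\psi(it)>0$ for all $t>0$. This is true for small $t$, and at a first zero $t_0$ we would have $\psi(it_0)=0$ by (∗). Then $\phi_1(it_0)=1$, so $e^{it_0u}=1$ for $G_1$-a.e. $u$. This gives $\phi_1'(it_0)=\phi_1'(0)$, and hence $\psi'(it_0)=\psi'(0)>0$. So $\mathrm{Im}\,\psi(it)$ would be increasing at its first zero, which is absurd.

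Now assume the second alternative. Let $\Phi_a$ be the pair of transforms of the atomic parts of $G_1,G_0$; it is nonconstant. For any finite set of atoms $u$, the set of $t>0$ at which all the $e^{itu}$ are within a given distance of $1$ has positive lower density. By Wiener's lemma, the integrals of $u^je^{itu}$ against the continuous parts tend to $0$ in density, for each $j$. We can therefore choose $t_n\to+\infty$ such that $\Phi(s+it_n)\to\Phi_a(s)$ in every Taylor coefficient, and hence locally uniformly.

By Montel's theorem, a subsequence of $\psi(s+it_n)$ converges to an entire function $\alpha$ with $g\circ\alpha=\Phi_a$. The function $\overline{\alpha(\bar s)}$ solves the same equation, so $\alpha$ is real by (a). Moreover $\mathrm{Im}\,\alpha(it)\ge0$ for all real $t$. Being odd in $t$, this imaginary part vanishes.

Thus $\alpha(i\mathbb R)$ is a nondegenerate real interval in $D$. By analyticity it contains a point $x_0\ne0$ at which $|g_1|<1$ and $|g_0|<1$. A small disc centered at $x_0$ lies in $D\setminus\{0\}$ and contains $\psi(it)$ for some $t>0$. Follow $\psi(i\,\cdot)$ up to that point, and then descend vertically to the real axis. This path contradicts (∗). ∎

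## 5. THE IDENTIFICATION RESULTS

The main result is obtained by assembling these lemmas.

**Theorem 5.1.** *Consider two schemes satisfying (H1), (H2\*) and (H3). Assume that either*

*(i) both are sign schemes; or*

*(ii) both are fast, and one of $G_1,G_0,\tilde G_1,\tilde G_0$ has an atom off the origin.*

*If the laws of $\{R(k)\}$ and $\{\tilde R(k)\}$ are not mutually singular, then there is a $c>0$ such that $G_1$ and $G_0$ are the images of $\tilde G_1$ and $\tilde G_0$ under $u\to cu$.*

**Proof.** Non-singularity is preserved by sufficiently small changes in total variation. By Lemma 2.1 we may therefore assume that the sums are tame in mean. Section 3 gives (3.4), and in case (i) also (3.5).

Apply Lemma 4.1, with property (b) in case (i) and with property (a) in case (ii). Lemma 4.3, or Lemma 4.4 applied to the scheme with the atom, rules out the second alternative of Lemma 4.2. Hence $\psi$ and $\tilde\psi$ are linear, and $\Phi(s)=\tilde\Phi(cs)$ with $c=\psi'(0)/\tilde\psi'(0)$. ∎

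In case (ii) the two schemes may use entirely different rules. For sign schemes there is also a single reconstruction procedure which works for all admissible inputs. Call a law on $\{0,1\}^{\mathbb N}$ a *frequency law* of a binary sequence if it is a weak limit point of the empirical measures of the shifts of that sequence. Every sequence has one, by compactness.

**Corollary 5.2.** *For a sign scheme satisfying (H1), (H2\*) and (H3), the following holds a.s. Take any frequency law of the observed sequence $\{\chi(k)\}$. Exactly one pair of transverse distributions, satisfying (H2\*) and (H3) and normalized so that the positive mean is $1$, admits a sign scheme whose switching sequence has this law. That pair is the image of $(G_1,G_0)$ under $u\to u/m_1$.*

**Proof.** Uniqueness follows from Theorem 5.1. For existence, put $X_k=(S(k),\chi(k))$. By Lemma 2.1(i), the empirical measures of the shifts of $\{X_k\}$ are a.s. tight. Every frequency law is therefore a marginal of one of their limit points.

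For bounded continuous $a$ and $f$, the Cesàro means in $k$ of

$$a(X_{k-n},\ldots,X_k)\Big(f(S(k+1)-S(k))-\int f\,dG_{\chi(k)}\Big)$$

tend to $0$ a.s. by the Stability Theorem. Using countable determining families, we see that a.s., under every limit point, the next increment of $S$ has conditional law $G_{\chi(k)}$ given the past. The sign rule is a closed condition, so it also passes to the limit. Each limit point thus defines a sign scheme with inputs $G_1,G_0$ (take $\zeta=\nu$ and $\tau=0$). It remains to divide by $m_1$. ∎

In the steering application, $\tau(k)$ is the duration of a cycle. If the durations are observed as well, the two-dimensional distributions can be identified.

**Theorem 5.3.** *Under the assumptions of Theorem 5.1, suppose that the laws of $\{(R(k),T(k))\}$ in the two schemes are not mutually singular. Then there is a $c>0$ such that, for $i=0,1$, the law of $(z-Vt,\,t)$ under $F_i$ equals that of $(c(z-\tilde Vt),\,t)$ under $\tilde F_i$.*

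**Proof.** By Theorem 5.1 and a rescaling of $\tilde\nu$, we may assume $\Phi=\tilde\Phi$. We may again take the sums to be tame in mean. For a Borel set $B$, put

$$Y_k=\chi(k)\mathbf 1[\tau(k+1)\in B],\qquad\phi_B(s)=\int e^{s(z-Vt)}\mathbf 1[t\in B]\,dF_1.$$

Condition (3.1) becomes

$$\phi_1(\sigma)+(e^\lambda-1)\phi_B(\sigma)=\phi_0(\sigma)=e^\Lambda,$$

which has an analytic solution because $m_1\ne m_0$. Lemma 3.1 gives $\Lambda=\tilde\Lambda$. Since $\phi_0$ is injective near $0$, we get $\sigma=\tilde\sigma$, and then $\phi_B\circ\sigma=\tilde\phi_B\circ\sigma$.

If $\sigma$ is nonconstant, this implies $\phi_B=\tilde\phi_B$. If $\sigma\equiv0$, then $\phi_B(0)=\tilde\phi_B(0)=0$, and both functions vanish. As $B$ is arbitrary, the case $i=1$ follows. The case $i=0$ is symmetric. ∎

## 6. THE ROLE OF THE ASSUMPTIONS

We first show that the tail condition is sharp.

**Theorem 6.1.** *For each fixed $c>0$ there is a continuum of sign schemes with atomic inputs, satisfying (H1), (H3) and the integrability in (2.2) for this $c$, whose local time processes have the same law. No two of their pairs $(G_1,G_0)$ are related by scaling, and one of the pairs is finitely supported.*

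**Proof.** For $0\le\varepsilon\le1/4$, put

$$p(z)=ze^{\varepsilon(z-1)},\qquad f(w)=\frac1{2w}+\frac14+\frac w4.$$

Let $G_1$ and $G_0$ have probability generating functions $p$ and $f\circ p$. In $f\circ p$, the coefficients of $z^{-1}$, $z^0$ and $z^n$ for $n\ge1$ are

$$\frac{e^\varepsilon}2,\qquad\frac14-\frac{\varepsilon e^\varepsilon}2,\qquad\frac{e^{-\varepsilon}\varepsilon^{n-1}}{4(n-1)!}+\frac{e^\varepsilon(-\varepsilon)^{n+1}}{2(n+1)!}.$$

They are nonnegative and sum to $1$. The means are $m_1=1+\varepsilon$ and $m_0=-(1+\varepsilon)/4$. The smallest value under $G_0$ is always $-1$, so different values of $\varepsilon$ are not related by scaling.

Take $S(1)=0$ and $\chi(k)=\mathbf 1[S(k)\le0]$. The walk stays in the nonnegative integers. Its switching sequence consists of isolated ones separated by independent, identically distributed blocks of zeros.

For $0<v<1$, the generating function $z(v)$ of the passage time from $1$ to $0$ satisfies $vf(p(z(v)))=1$. The length of a block has generating function $w=p(z(v))$, which therefore solves $vf(w)=1$ in $(0,1)$. Since $f$ is strictly decreasing there, $w$ does not depend on $\varepsilon$.

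Finally, the masses at $n$ are $O(1/(n-1)!)$. Multiplying all inputs by a positive constant smaller than $\min(1,1/c)$ gives the required integrability. ∎

Next, the curve (3.4) alone does not identify even bounded inputs, so some further information such as Lemma 3.2 is needed.

**Example 6.2.** Let $\psi(s)=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1e^{su}u^{-1}du$ and $q=1+\psi^2$. Then $\psi(it)=\pm i+O(1/|t|)$ as $t\to\pm\infty$, so $q(it)=O(1/|t|)$. Computing the convolution shows that $q$ is the moment generating function of the density

$$\frac2{\pi^2|u|}\log\frac1{|1-|u||},\qquad|u|<2.$$

Thus $q^3$ corresponds to a continuous density which is positive on $(-6,6)$, while $q^2\psi$ corresponds to a bounded function on $[-5,5]$. For small $\varepsilon>0$, the pair $\Phi=(q^3+\varepsilon q^2\psi,\ q^3-\varepsilon q^2\psi)$ defines bounded inputs satisfying (H3).

Now obtain $\tilde\psi$ by adding to $\psi$ the transform of a small nonzero multiple of a smooth odd function supported in $[-1/2,1/2]$. This changes the density above by a uniformly small function on $[-3/2,3/2]$, where it is bounded below. The construction therefore also works for $\tilde\psi$, with a common $\varepsilon$. Both pairs have the form (4.1) with the same polynomial map $g$, so (3.4) holds. They are distinct and have the same support $[-6,6]$, so they are not related by scaling.

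Finally, the rate in case (ii) of Theorem 5.1 cannot be relaxed to $U(k)=O(k^{-1+\varepsilon})$ for any fixed $\varepsilon>0$.

**Example 6.3.** Let $G_0=\tilde G_0$ be the unit mass at $-1$. Choose an integer $N$ with $\varepsilon(N/2-1)>1$, and let $G_1,\tilde G_1$ have probability generating functions

$$f=2^{-N}z(1+z)^N,\qquad\tilde f=f+2^{-N-1}z(1-z)^N.$$

Write $\|\cdot\|$ for the $\ell^1$ norm of the coefficients. Both laws charge two consecutive integers, so the standard smoothing estimate gives $\|(1-z)f^n\|+\|(1-z)\tilde f^n\|=O(n^{-1/2})$. Applying it $N$ times to each term of $(\tilde f-f)\sum_jf^j\tilde f^{n-1-j}$ yields $\|\tilde f^n-f^n\|=O(n^{1-N/2})$.

Start both schemes at $0$ and run them in rounds. In round $i$, use regime $1$ for $n_i=\lceil i^\varepsilon\rceil$ steps, obtaining a total $X_i$. Then use regime $0$ for $X_i^*$ steps. Here $X_i^*$ is drawn, given $X_i$ and with fresh randomization, from a maximal coupling with the law whose generating function is $f^{n_i}$.

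The two switching sequences have the same law. In either scheme $\sum_i\mathbf P[X_i\ne X_i^*]<\infty$, so the value of $S$ at the ends of rounds is eventually constant. Hence $S(k)=O(k^\varepsilon)$ a.s. in both schemes, although their inputs are not related by scaling.

We do not know whether the atom can be dispensed with in case (ii) of Theorem 5.1.
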